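# A short proof of the rate and efficiency theorem for the integrative $R$-learner

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrative $R$-learner of Wu and Yang (2022) estimates a heterogeneous treatment effect (HTE) from a randomized controlled trial (RCT) and a possibly confounded observational study (OS). Their main theorem gives a root-$N$ rate, shows that adding the OS never increases the asymptotic variance, and characterizes equality. We give a short proof. One second-moment bound, applied to the normal equations, expresses the estimation error as a weighted average of the noise. The integrative weight is an orthogonal projection of the RCT weight, so the variance comparison is the Pythagorean theorem. For a fixed number of basis functions, this proves the whole theorem by elementary means. When that number grows, we show that the statement as printed is false, and the same proof gives a corrected one.

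**Keywords:** Causal inference; Cross-fitting; Hidden confounding; Orthogonal projection; Series estimator

## 1. Introduction

An HTE describes how the benefit of a treatment depends on a subject's covariates. An RCT identifies it but is often too small to estimate it well. An OS supplies many more subjects, at the price of an unknown confounding bias. Wu and Yang (2022) model this bias by a confounding function and fit it jointly with the HTE. Their Theorem 1 says that the resulting series estimator is root-$N$ consistent and no less efficient than its RCT-only counterpart. It also says that nothing is gained exactly when the confounding basis spans the HTE basis.

Their proof has four stages. It compares the feasible and oracle losses through seven remainder terms. It imports the linearization and normality theorems of Belloni et al. (2015). It reduces a sandwich covariance to a Schur complement by block inversion. Finally, it turns an inequality between precision matrices into one between variances. Two of these steps need repair: closeness of losses does not give closeness of minimizers at the same rate, and the last stage inverts a matrix of rank one.

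Our proof avoids all four stages. The normal equations give the expansion directly. The efficiency claims then follow from the fact that the confounding regressors vanish on the RCT. We use no series limit theorem, block inversion or ordering of matrices.

The scope of the theorem needs care. Wu and Yang allow the number $D$ of basis functions to grow, and in that case their assumptions imply neither the root-$N$ rate nor even consistency (Proposition 2). We prove their statement for fixed $D$. For growing $D$, we prove it with the appropriate rate under an added assumption on the nuisance estimators. Only this extension uses an outside tool, the matrix Bernstein inequality.

*Related work.* The estimator builds on Robinson (1988) and Nie and Wager (2021). The closest other result we know is Theorem 3 of Yang et al. (2020), which treats parametric models by Z-estimation under a Donsker condition and also expresses the gain as a Schur complement. Jung and Yang (2026) study different fusion learners that need no confounding model.

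Our ingredients are standard, and the contribution is the shorter route. Conditioning on the training folds is the usual cross-fitting argument (Chernozhukov et al., 2018), which Wu and Yang apply to the loss. The projection is the idea behind the Gauss–Markov theorem and efficient influence functions (Bickel et al., 1993). Li (2024) uses it to derive efficiency bounds in data fusion. For growing $D$, we split the remainder as Belloni et al. (2015) do. Our added rate condition parallels the small bias condition of Semenova and Chernozhukov (2021).

Sections 2 and 3 describe the data and the estimators. Section 4 states the results, and Section 5 discusses their scope. The appendices contain the complete proofs.

## 2. Data and identification assumptions

Each subject has covariates $X\in\mathcal X$, a treatment $A\in\{0,1\}$, potential outcomes $Y(0),Y(1)$ and an observed outcome $Y$. We observe two independent i.i.d. samples: $n$ subjects from the RCT ($S=1$) and $m$ from the OS ($S=0$). Let $N=n+m$, and let $\mathbb P_N$ be the average over all subjects. For a function $f$ of one observation, $\mathbb Ef$ is its mean under the mixture of the two laws with weights $n/N$ and $m/N$. Define
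$$\tau(X)=\mathbb E\{Y(1)-Y(0)\mid X\},\qquad e=P(A=1\mid X,S),\qquad \mu=\mathbb E(Y\mid X,S).$$
Assumptions 1–7 are numbered as in Wu and Yang (2022).

**Assumption 1** *$A\perp\!\!\!\perp\{Y(0),Y(1)\}\mid(X,S=1)$, $e$ is bounded away from $0$ and $1$, and $Y=Y(A)$.*

**Assumption 2** *$\mathbb E\{Y(1)-Y(0)\mid X,S\}=\tau(X)$.*

## 3. The integrative $R$-learner

### 3.1. The residual equation

The confounding function is
$$c(X)=\mathbb E(Y\mid X,A=1,S=0)-\mathbb E(Y\mid X,A=0,S=0)-\tau(X).$$
Put $U=Y-\mu$, $T=A-e$ and $g=\tau(X)+(1-S)c(X)$. Since $A$ is binary, $\mathbb E(Y\mid X,A,S)$ is affine in $A$. Its slope is $g$, by Assumptions 1–2 in the RCT and by the definition of $c$ in the OS. Its mean given $(X,S)$ is $\mu$. Hence
$$U=Tg+\epsilon,\qquad \mathbb E(\epsilon\mid X,A,S)=0.\tag{1}$$

### 3.2. Cross-fitted series estimators

Divide the subjects, independently of the data, into a fixed number $K$ of folds. On each fold, form $\hat U=Y-\hat\mu$ and $\hat T=A-\hat e$, with $\hat\mu$ and $\hat e$ trained on the other folds. Given bases $p_\tau(X),p_c(X)\in\mathbb R^D$, let
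$$q=\begin{pmatrix}p_\tau(X)\\(1-S)p_c(X)\end{pmatrix},\qquad p=Tq,\qquad \Gamma=\mathbb E(pp^\top),\qquad \Gamma_{\rm rct}=\mathbb E(ST^2p_\tau p_\tau^\top).$$
The theorem concerns $\hat\tau(x)=p_\tau(x)^\top\hat\beta_\tau$ and $\hat\tau_{\rm rct}(x)=p_\tau(x)^\top\hat\beta_{\rm rct}$, where
$$\hat\beta=\begin{pmatrix}\hat\beta_\tau\\ \hat\beta_c\end{pmatrix}=\operatorname*{argmin}_b\mathbb P_N(\hat U-\hat Tq^\top b)^2,\qquad \hat\beta_{\rm rct}=\operatorname*{argmin}_b\mathbb P_NS(\hat U-\hat Tp_\tau^\top b)^2 .$$

Let $\beta$, with blocks $\beta_\tau$ and $\beta_c$, minimize the population loss $\mathbb E(U-p^\top b)^2$. The approximation errors are $r_\tau=\tau-p_\tau^\top\beta_\tau$, $r_c=c-p_c^\top\beta_c$ and $r=r_\tau+(1-S)r_c=g-q^\top\beta$. By (1) and the first-order condition for $\beta$,
$$U-p^\top\beta=\epsilon+Tr,\qquad \mathbb E(pTr)=0.\tag{2}$$

## 4. Theoretical analysis

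Write $\xi_D=\sup_{x,a,s}\|p\|$ and $\eta_N=\{\xi_D^2\log(2D)/N\}^{1/2}$.

**Assumption 3** *The functions $\tau$, $c$ and $\mathbb E(U^2\mid X,S)$ are bounded.*

**Assumption 4** *$\mathbb E\,\mathbb P_N\{(\hat\mu-\mu)^2+(\hat e-e)^2\}=O(a_N^2)$, where $a_N=O(N^{-\kappa})$ for some $\kappa>1/4$.*

**Assumption 5** *The eigenvalues of $\Gamma$ stay in a fixed compact subset of $(0,\infty)$.*

**Assumption 6** *There are numbers $\rho_D$ such that (a) $|r_\tau|,|r_c|\le\rho_D$ on $\mathcal X$; (b) $\eta_N(1+\sqrt D\rho_D)\to0$; (c) $\rho_D\to0$; and (d) $\sqrt{N/D}\,\rho_D\to0$.*

**Assumption 7** *$\mathbb E(\epsilon^2\mid X,A,S)$ equals a constant $\sigma^2>0$.*

Here $\rho_D$ is Wu and Yang's $l_Dc_D$. Following Belloni et al. (2015), the source of Assumption 6, we read the misprints $l_Dr_D$ and $\log(D/N)$ as $l_Dc_D$ and $\log(2D)/N$, there being $2D$ regressors.

The RCT estimator is the special case of the integrative one with $m=0$ and no $p_c$. As in the original proof, the assumptions are understood to hold for this regression too, with its own sample size $n$. In particular $\Gamma_{\rm rct}$ is nonsingular, without which $\hat\beta_{\rm rct}$ is undefined. We allow $n/m\to0$.

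The last assumption is not in the original. It is used only when $D$ grows.

**Assumption 8** *(a) $\sqrt N\,\xi_Da_N^2\to0$. (b) The propensity score is fitted without using the outcomes.*

Fix $x\in\mathcal X$, put $\alpha=(p_\tau(x)^\top,0^\top)^\top$ and $\gamma_x=\Gamma_{\rm rct}^{-1}p_\tau(x)$, and define the weights
$$w=\alpha^\top\Gamma^{-1}p,\qquad w_{\rm rct}=ST\,\gamma_x^\top p_\tau(X).$$

**Theorem 1** *Suppose Assumptions 1–7 hold, together with Assumption 8 if $D$ grows with $N$.*

*(a) For every $x\in\mathcal X$,*
$$\hat\tau(x)-\tau(x)=\mathbb P_N(w\epsilon)-r_\tau(x)+\|p_\tau(x)\|\,o_p(N^{-1/2}).\tag{3}$$
*Consequently $\hat\tau(x)-\tau(x)=O_p\{(\|p_\tau(x)\|+\sqrt D)N^{-1/2}\}$, which is $O_p(N^{-1/2})$ for fixed $D$.*

*(b) For every $x\in\mathcal X$, the asymptotic variances satisfy*
$$\mathbb V\{\hat\tau_{\rm rct}(x)\}-\mathbb V\{\hat\tau(x)\}=\frac{\sigma^2}{N}\,\mathbb E(w_{\rm rct}-w)^2\ge0 .$$

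*(c) They are equal for all $x$ if and only if $p_\tau(X)=Mp_c(X)$ almost surely in the OS, for some constant matrix $M$.*

The asymptotic variance $\mathbb V$ is the variance of the leading term in (3), or in its RCT version. For fixed $D$ the weights are bounded, so Lindeberg's theorem makes it the variance of the usual normal approximation. The condition in (c) refers to the OS because $p_c$ is evaluated nowhere else.

For fixed $D$, Theorem 1 contains every assertion of Wu and Yang's theorem. The proof in Appendix A runs as follows.

a) Replacing estimated residuals by true ones changes the normal equations by $o_p(N^{-1/2})$. Solving them gives (3).

b) Both weights have inner product $\alpha$ with $p$, so $w$ is the projection of $w_{\rm rct}$ on the span of $p$.

c) Equality means that $w_{\rm rct}$ already lies in this span.

The next result, proved in Appendix B, shows why the original statement must change when $D$ grows.

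**Proposition 2** *Let $D=\lceil N^{2/3}\rceil$. Each of the following can occur under Assumptions 1–7.*

*(a) The nuisance functions are known, yet $\hat\tau(x)-\tau(x)$ is not $O_p(N^{-1/2})$ at any $x$.*

*(b) At some $x$, $\hat\tau_{\rm rct}(x)$ is consistent, while $\hat\tau(x)-\tau(x)$ has a nondegenerate limit law.*

## 5. Discussion

The projection argument is exact for every $n$, $m$ and $D$, and it does not require the two bases to have equal length. Assumption 8 serves only to justify the expansion (3). Appendix B shows that its part (a) has the right order. Its part (b) describes the usual way of fitting a propensity score, and we do not know whether it can be dropped. Like the original theorem, our result concerns least squares on given bases. It makes no claim about selecting those bases by a penalty.

## Appendix A. Proof of Theorem 1

One lemma controls the effect of estimating the nuisance functions.

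**Lemma 3** *Suppose Assumptions 3–4 hold. Let $R,R'\in\{U,T\}$, and let $\phi$ be a nonrandom vector- or matrix-valued function of $(X,S)$ with Euclidean (Frobenius) norm at most $B$. Then*
$$\|\mathbb P_N\phi\,(\hat R\hat R'-RR')\|=O_p\{B(a_N^2+N^{-1})\}.$$

**Proof** With $\delta=\hat R-R$ and $\delta'=\hat R'-R'$, we have $\hat R\hat R'-RR'=\delta\delta'+R\delta'+R'\delta$. The first term contributes at most $B\,\mathbb P_N(\delta^2+\delta'^2)=O_p(Ba_N^2)$.

For the second, fix a fold $I$ and condition on its fitted nuisance functions and on $(X_i,S_i)_{i\in I}$. The $\phi_i\delta_i'$ are then constants, and the $R_i$ are independent and centered with bounded variances. Therefore $\mathbb E\|\sum_{i\in I}\phi_iR_i\delta_i'\|^2=O(B^2Na_N^2)$. Summing over the $K$ folds gives $\|\mathbb P_N\phi R\delta'\|=O_p(Ba_N/\sqrt N)$. The third term is symmetric, and $a_N/\sqrt N\le a_N^2+N^{-1}$. ∎

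**Proof of Theorem 1(a).** With $\hat\Gamma=\mathbb P_N\hat T^2qq^\top$, the normal equations read
$$\hat\Gamma(\hat\beta-\beta)=\mathbb P_Nq\,\hat T\hat U-\mathbb P_Nq(q^\top\beta)\,\hat T^2 .$$
We have $\|q\|\le2\xi_D$ because $\max(e,1-e)\ge1/2$, and $q^\top\beta=g-r$ is bounded. Also $\xi_D(a_N^2+N^{-1})=o(N^{-1/2})$, by Assumption 4 if $D$ is fixed and by Assumptions 6(b) and 8(a) otherwise. Apply Lemma 3 with $\phi=q$, $q(q^\top\beta)$ and $qq^\top$, and use (2). This gives, with remainders measured in norm,
$$\hat\Gamma(\hat\beta-\beta)=\mathbb P_Np\epsilon+\mathbb P_NpTr+o_p(N^{-1/2}),\qquad \hat\Gamma=\mathbb P_Npp^\top+o_p(\eta_N).\tag{4}$$

*Fixed $D$.* Chebyshev's inequality gives $\hat\Gamma=\Gamma+o_p(1)$ and $\mathbb P_Np\epsilon=O_p(N^{-1/2})$. Assumption 6(d) gives $\mathbb P_NpTr=o(N^{-1/2})$. By (4) and Assumption 5,
$$\hat\beta-\beta=\Gamma^{-1}\mathbb P_Np\epsilon+o_p(N^{-1/2}).$$
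This proves (3), since $\hat\tau(x)-\tau(x)=\alpha^\top(\hat\beta-\beta)-r_\tau(x)$.

*Growing $D$.* Matrix norms are now operator norms. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) states that independent, centered, symmetric $d\times d$ matrices with $\|Z_i\|\le L$ and $\|\sum_i\mathbb EZ_i^2\|\le v$ satisfy
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le\sqrt{2v\log(2d)}+\tfrac13L\log(2d).$$
Take $Z_i$ to be $p_ip_i^\top/N$ minus its mean, with $L=\xi_D^2/N$ and $v=\xi_D^2\|\Gamma\|/N$. Then (4) gives $\|\hat\Gamma-\Gamma\|=O_p(\eta_N)$. So $H=\hat\Gamma^{-1}-\Gamma^{-1}$ exists with probability tending to one, and $\|H\|=O_p(\eta_N)$. Solving (4),
$$\alpha^\top(\hat\beta-\beta)-\mathbb P_Nw\epsilon=\mathbb P_NwTr+\alpha^\top H\,\mathbb P_NpTr+\alpha^\top H\,\mathbb P_Np\epsilon+\|\alpha\|\,o_p(N^{-1/2}).$$

By (2), $\mathbb P_NwTr$ and $\mathbb P_NpTr$ are centered. Their second moments are thus at most $4\rho_D^2\,\alpha^\top\Gamma^{-1}\alpha/N$ and $4\rho_D^2\operatorname{tr}(\Gamma)/N$. For the third term, condition on all $(X_i,A_i,S_i)$ and on $\hat e$. This fixes $H$. By Assumption 8(b), the $\epsilon_i$ remain independent with mean zero and variance $\sigma^2$, so the conditional second moment is $\sigma^2\alpha^\top H(\mathbb P_Npp^\top)H\alpha/N$.

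In units of $\|\alpha\|N^{-1/2}$, the three terms are therefore $O_p(\rho_D)$, $O_p(\eta_N\sqrt D\rho_D)$ and $O_p(\eta_N)$. All vanish by Assumption 6(b,c), which proves (3).

In both cases the rate follows from (3): $\mathbb P_Nw\epsilon$ is centered with variance $\sigma^2\mathbb Ew^2/N=O(\|\alpha\|^2/N)$, and $|r_\tau(x)|\le\rho_D=o(\sqrt{D/N})$. ∎

**Proof of Theorem 1(b).** Applied to the RCT alone, (3) has leading term $\mathbb P_Nw_{\rm rct}\epsilon$. So the two asymptotic variances are $\sigma^2\mathbb Ew^2/N$ and $\sigma^2\mathbb Ew_{\rm rct}^2/N$. Since $S(1-S)=0$,
$$\mathbb E(p\,w_{\rm rct})=\begin{pmatrix}\Gamma_{\rm rct}\gamma_x\\0\end{pmatrix}=\alpha=\mathbb E(p\,w).$$
Thus $w_{\rm rct}-w$ is orthogonal to the entries of $p$, while $w$ lies in their span. In other words, $w$ is the orthogonal projection of $w_{\rm rct}$ on that span, and
$$\mathbb Ew_{\rm rct}^2=\mathbb Ew^2+\mathbb E(w_{\rm rct}-w)^2.\qquad ∎$$

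**Proof of Theorem 1(c).** Equality holds at $x$ exactly when $w_{\rm rct}$ lies in the span. As $T\ne0$, this means that for some $b_\tau$ and $b_c$,
$$S\gamma_x^\top p_\tau=b_\tau^\top p_\tau+(1-S)\,b_c^\top p_c\quad\text{almost surely}.$$
On $S=1$ this says $b_\tau=\gamma_x$, because $\Gamma_{\rm rct}$ is nonsingular. Equality at $x$ is therefore equivalent to $\gamma_x^\top p_\tau$ being, almost surely in the OS, a linear combination of the entries of $p_c$.

Nonsingularity of $\Gamma_{\rm rct}$ also shows that the vectors $p_\tau(x)$, and hence the $\gamma_x$, span $\mathbb R^D$. So equality holds for all $x$ exactly when every entry of $p_\tau$ is such a combination, that is, when $p_\tau=Mp_c$ almost surely in the OS. ∎

## Appendix B. Proof of Proposition 2

Take $n=m$. In both studies let $X=(X_1,X_2)$ be uniform on $[0,1)\times\{-1,1\}$, let $A\sim\text{Bernoulli}(1/2)$, and let $Y(0)=Y(1)=Y\sim\mathcal N(0,1)$, with $X$, $A$ and $Y$ independent. Then $\tau=c=\mu=0$ and $e=1/2$.

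Cut $[0,1)$ into $D$ equal intervals. Let $p_\tau(X)$ be $\sqrt D$ times the vector of their indicators at $X_1$, and let $p_c=X_2p_\tau$. Then $\Gamma=\operatorname{diag}(I/4,I/8)$, $\Gamma_{\rm rct}=I/8$, $\xi_D^2=D/2$ and $\rho_D=0$.

Fix $x$, and let $J$ indicate that $X_1$ is in the same interval as $x_1$. For $t\in[0,1/4]$ and a fair random sign $\zeta$ independent of the data, use on every fold
$$\hat e=\tfrac12-t(1-S)J,\qquad \hat\mu=-\zeta t(1-S)J .$$
We may take $a_N^2=t^2/D=O(N^{-2/3})$, so Assumptions 1–7 hold for both regressions.

Least squares separates across the intervals. Hence $\hat\tau(x)$ is the first coefficient in the regression of $\hat U$ on $z=\hat T\,(1,(1-S)X_2)^\top$ among subjects with $J=1$. Chebyshev's inequality, given $\zeta$, yields
$$D\,\mathbb P_NJzz^\top=\operatorname{diag}\Big(\frac14+\frac{t^2}2,\ \frac18+\frac{t^2}2\Big)+O_p(\sqrt{D/N}),$$
$$D\,\mathbb P_NJz\hat U=(\zeta t^2/2,\ 0)^\top+O_p(\sqrt{D/N}).$$
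Therefore
$$\hat\tau(x)=\frac{2\zeta t^2}{1+2t^2}+O_p(\sqrt{D/N}).\tag{5}$$

a) Let $t=0$, so that the nuisance functions are known. Given all $(X_i,A_i,S_i)$, and with probability tending to one, $\hat\tau(x)$ is centered normal with variance $\{4+o_p(1)\}D/N$. Its exact order is thus $N^{-1/6}$, at every $x$.

b) Let $t=1/4$. By (5), $\hat\tau(x)\to\zeta/9$ in probability. The RCT estimator does not depend on $t$, and the argument of a) gives $\hat\tau_{\rm rct}(x)=O_p(N^{-1/6})$. ∎

In this example $\sqrt N\xi_Da_N^2=t^2\sqrt{N/(2D)}$. If $t=t_N$ makes this quantity diverge, however slowly, then (5) shows that the rate in Theorem 1(a) fails.
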